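# DEFLATING SMALL AND LARGE HESSIAN EIGENVALUES WITH A FIXED NUMBER OF VECTORS FOR UNCONSTRAINED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract* The matrix of a memoryless quasi-Newton method can compensate for only a few outlying Hessian eigenvalues. For the symmetric rank-one method of Nakayama, Narushima and Yabe (2018), that number is one. On quadratic functions, the conjugate gradient method handles any number of outliers in comparable storage. We show that this is not peculiar to quadratics. Let $f$ be twice continuously differentiable and uniformly convex with condition number at most $\kappa$. Suppose that at every point at most $b$ Hessian eigenvalues lie below $\mu$ and at most $a$ lie above $L$. The bounds are given, but the eigenvectors are unknown and may vary with the point. We construct a deterministic first-order method that stores a fixed number of vectors and $O(1+a^2+b^2)$ further scalars. In exact arithmetic, it reduces an upper bound on the error by a constant factor every $O((a+1)^7(b+1)^4\sqrt{L/\mu}\,\log^4((a+2)\kappa))$ evaluations, whatever the dimension. If the small eigenvalues may vanish and the distance to a minimizer has a known bound, the cost is polylogarithmic in the inverse accuracy.

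**Keywords**: Nonlinear programming, convex optimization, memoryless method, outlying eigenvalues, deflation, evaluation complexity

## 1. Introduction

We study the problem

$$\min\ f(x),\qquad x\in\boldsymbol{R}^n, \tag{1.1}$$

where $f$ is convex and twice continuously differentiable, and $n$ is so large that only a few vectors of length $n$ can be kept. We write $g=\nabla f$, $x^*$ for a minimizer and $f^*=f(x^*)$. An *evaluation* is the computation of $f$ and $g$ at one point. Norms are Euclidean, and $\log$ has base 2.

Memoryless quasi-Newton methods, which go back to Shanno [17], were designed for this situation. Nakayama, Narushima and Yabe [14] derived one from the symmetric rank-one (SR1) formula. With $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$, its search direction is $-H_kg_k$, where

$$H_k=I+\frac{p_{k-1}p_{k-1}^T}{\gamma_{k-1}p_{k-1}^Ty_{k-1}},\qquad p_{k-1}=s_{k-1}-\gamma_{k-1}y_{k-1}. \tag{1.2}$$

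They proved sufficient descent for a range of scaling parameters $\gamma_{k-1}$, and global convergence of a safeguarded version. These results leave open how much of the benefit of a quasi-Newton matrix can be had without storing one.

A principal benefit is insensitivity to outlying eigenvalues. Let $0<\nu\le\mu\le L\le\Lambda$ and $\kappa=\Lambda/\nu$, and suppose that, for all $x$,

$$\nu I\preceq\nabla^2f(x)\preceq\Lambda I, \tag{1.3}$$

$$\nabla^2f(x)\ \text{has at most } b \text{ eigenvalues below } \mu \text{ and at most } a \text{ eigenvalues above } L. \tag{1.4}$$

The matrix (1.2) differs from the identity in one eigenvalue. As a preconditioner, it can therefore correct one small or one large outlier, depending on $\gamma_{k-1}$. Correcting more outliers in this way takes more vectors.

For quadratic functions, no extra vectors are needed. The conjugate gradient method reaches relative accuracy $\varepsilon$ in

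$$O\left(a+\sqrt{L/\mu}\,\big(b\log(2\kappa)+\log(2/\varepsilon)\big)\right)$$

iterations [2]. The proof uses polynomials in a constant Hessian, and it does not apply when the eigenvectors vary. For general functions satisfying (1.3), the accelerated gradient method has the bound $O(\sqrt\kappa\log(2/\varepsilon))$ [15], which makes no use of (1.4).

Published improvements for nonquadratic functions rely on additional structure or additional vectors:

- Gladin et al. [9] combine a cutting-plane method with an accelerated method when the difficult variables form a small, known block.
- Kelner et al. [11] treat sums of functions of fixed, mutually orthogonal subspaces. The degree of their logarithmic factor grows with the number of subspaces.
- Doikov, Stich and Jaggi [7] remove large eigenvalues by storing one approximate eigenvector for each.
- Davis, Drusvyatskiy and Jiang [6] obtain a local $O(\log^2(1/\varepsilon))$ bound at singular minimizers under fourth-order growth; see also [5].

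For nonsmooth convex functions, restricting memory is known to increase the number of evaluations [12]. We know of no published method that exploits (1.4) for general convex functions while keeping a number of vectors independent of $a$ and $b$.

In this paper, we construct such a method. Given the constants in (1.3)–(1.4), it stores $O(n+a^2+b^2)$ numbers. It reduces an upper bound on $f(x_k)-f^*$ by the factor $3/4$ every

$$O\left((a+1)^7(b+1)^4\sqrt{L/\mu}\ \log^4\big((a+2)\kappa\big)\right) \tag{1.5}$$

evaluations. Thus $O(n)$ storage suffices for as many as $\sqrt n$ outliers at each end of the spectrum. The factor $\sqrt{L/\mu}$ is necessary in high dimension even when $a=b=0$ [15].

The main difficulty lies in the small eigenvalues, because the method must travel far along $b$ directions that it has no room to store. Formula (1.2) suggests a remedy. If $\mathcal G(x)=x-\gamma_{k-1}g(x)$, then $p_{k-1}=\mathcal G(x_k)-\mathcal G(x_{k-1})$, and $x_k-\gamma_{k-1}H_kg_k$ lies on the line through these two points. The memoryless SR1 step is thus an extrapolation of the kind used in the ravine method of Gelfand and Tsetlin [8, 1]. We use such extrapolations to rebuild one long direction at a time. The direction to be rebuilt is specified through sparse vectors, which together occupy the space of about one dense vector. Large eigenvalues are treated by applying the same geometric lemmas to a conjugate function.

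The resulting method is not a secant method, and it depends on the coordinate system. The analysis assumes exact arithmetic. We have not optimized the constants or exponents, and we make no claim about practical performance.

Section 2 describes the method. Section 3 proves the bounds, first for uniformly convex functions and then for general convex functions. The subroutine for large eigenvalues is analyzed in the Appendix.

## 2. Our Method

For $p\ne0$ and a positive integer $N$, let $\operatorname{sp}_N(p)$ be the unit vector obtained by keeping $\lceil n/N\rceil$ entries of $p$ of largest absolute value, setting the others to zero, and normalizing. The retained entries carry at least the fraction $1/N$ of $\|p\|^2$, so

$$\operatorname{sp}_N(p)^Tp\ge\|p\|/\sqrt N. \tag{2.1}$$

Any $N$ such vectors have at most $n+N$ nonzero entries in total. This operation is familiar from gradient compression [18], and sparse deflation spaces for linear systems go back to Nicolaides [16].

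The vector $\operatorname{sp}_N(p)$ may approximate the direction of $p$ poorly. The following lemma explains why (2.1) is nevertheless enough. Singular values $\sigma_i$ are listed in decreasing order.

**Lemma 2.1.** *Let $N=2m$, and let $e_1,\dots,e_N,v_1,\dots,v_N$ be unit vectors such that $v_i^Te_j=0$ for $i<j$ and $v_j^Te_j\ge\theta>0$ for all $j$. Then $E=[e_1,\dots,e_N]$ satisfies $\sigma_{m+1}(E)\ge\theta^2/\sqrt2$.*

*Proof.* Put $V=[v_1,\dots,v_N]$. The matrix $V^TE$ is triangular. The Cauchy–Binet formula and the Cauchy–Schwarz and Hadamard inequalities give

$$\theta^{4m}\le\det(V^TE)^2\le\det(V^TV)\det(E^TE)\le\prod_{i=1}^N\sigma_i(E)^2.$$

Since $\sum_i\sigma_i(E)^2=2m$, the first $m$ factors have product at most $2^m$. Hence $\theta^{4m}\le2^m\sigma_{m+1}(E)^{2m}$. □

The method starts from $x_0$ and a number $\Delta_0>0$ with $f(x_0)-f^*\le4\Delta_0$. Under (1.3), $\Delta_0=\|g(x_0)\|^2/(8\nu)$ is admissible unless $x_0$ is already optimal. The iteration is

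$$x_{k+1}=\operatorname{Phase}(x_k,\Delta_k),\qquad\Delta_{k+1}=\tfrac34\Delta_k. \tag{2.2}$$

We now describe $\operatorname{Phase}(x,\Delta)$. Put $F=f(x)$ and

$$\begin{gathered}
N=4(b+1),\qquad T=\left\lceil20N^2\sqrt{L/\mu}\,\right\rceil,\qquad \alpha_i=\frac{i}{2L},\qquad A_i=\frac{i(i+1)}{4L},\\
D=\sqrt{2A_T\Delta},\qquad R=7\sqrt{\Delta/\nu},\qquad r=\tfrac14\sqrt{\Delta/\Lambda},\\
J=\lceil\log(2R/r)\rceil,\qquad K=1+\lfloor2N(N+1)\ln(2R/r)\rfloor .
\end{gathered}\tag{2.3}$$

During a phase, we collect sparse vectors as the columns of a matrix $V$. Let $Q\in\boldsymbol R^{n\times N}$ consist of their Gram–Schmidt orthonormalization followed by zero columns. We never form $Q$. It is represented as $Q=VC$, where $C$ has at most $N^2$ entries. Define

$$\Pi=I-QQ^T,\qquad W=\operatorname{range}\Pi .$$

A product with $Q$, $Q^T$ or $\Pi$ costs $O(n+N^2)$ operations. We call a translate of $W$ a *slice*.

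A *basic step* at $w$ returns a point $z\in w+W$ and an affine function $\ell$ such that

$$\ell\le f\ \text{ on }\boldsymbol R^n,\qquad f(z)\le\ell(w)-\frac{\|\Pi\nabla\ell\|^2}{2L},\qquad\|z-w\|\le\frac{2\|\Pi\nabla\ell\|}{L}. \tag{2.4}$$

If $a=0$, we take $z=w-\Pi g(w)/L$ and let $\ell$ be the linearization of $f$ at $w$. The construction for $a\ge1$ is in the Appendix.

The first procedure runs Nesterov's scheme [15] in a slice, with inexact steps in the manner of Monteiro and Svaiter [13]. It finds either a low point near $y$ or an affine function separating $y$ from a level set.

**Algorithm 2.1** ($\operatorname{Probe}(y,\tau)$).

*Step 0.* Set $u_0=z_0=y$ and $\Gamma_0=0$.

*Step 1.* For $i=1,\dots,T$, take a basic step at $w_i=(A_{i-1}z_{i-1}+\alpha_iu_{i-1})/A_i$ to obtain $(z_i,\ell_i)$, and set

$$u_i=u_{i-1}-\alpha_i\Pi\nabla\ell_i,\qquad\Gamma_i=(A_{i-1}\Gamma_{i-1}+\alpha_i\ell_i)/A_i .$$

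As soon as $\Gamma_i(y)-\tau>D\|\Pi\nabla\Gamma_i\|$, return the *cut* $\chi=\Gamma_i-\tau$.

*Step 2.* Return the *point* $z_T$.

The second procedure extrapolates from $x$ through a low point $o$ to $c=2o-x$, and examines the slice through $c$. It aggregates all cuts into a single half-space, as in Haugazeau's method [10]. Once that half-space is far from $c$ within the slice, further cuts are generated near $o$.

**Algorithm 2.2** ($\operatorname{Slice}(o,\tau)$).

*Step 0.* Set $c=2o-x$, $q=0$ and $\rho=0$.

*Step 1.* Perform one of the following.

- (a) If $\rho<160D$, set $h=D$ and call $\operatorname{Probe}(c-\rho\Pi q,\tau)$. If the result is a point $z$, return the *anchor* $z$.
- (b) If $\rho\ge160D$, set $h=\rho/80$ and call $\operatorname{Probe}(o-40D\,\Pi q,F+\Delta)$. If the result is a point $z$, return the *chord* $[o,z]$.

*Step 2.* Let $\chi$ be the cut obtained in Step 1. If $\Pi\nabla\chi=0$, return the *normal* $\nabla\chi$. Otherwise set

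$$\tilde q=\rho q+h\frac{\nabla\chi}{\|\Pi\nabla\chi\|},\qquad\tilde\rho=\sqrt{\rho^2+h^2}.$$

*Step 3.* If $\Pi\tilde q=0$ or $\tilde\rho>2R$, return the *normal* $\tilde q$. Otherwise set $q=\tilde q/\|\Pi\tilde q\|$ and $\rho=\tilde\rho$, and go to Step 1.

The third procedure selects a slice by the ellipsoid method in $\boldsymbol R^N$ and reaches it by repeated extrapolation. Cutting-plane methods over a prescribed block of variables appear in [3, 9]. Here the block is built from the chords.

**Algorithm 2.3** ($\operatorname{Phase}(x,\Delta)$).

*Step 0.* Let $V$ be empty, and let $\mathcal E$ be the ball of radius $2R$ about the origin of $\boldsymbol R^N$.

*Step 1.* Let $t$ be the center of $\mathcal E$. If $\|t\|>2R$, set $\omega=t$ and go to Step 3. Otherwise set $o_0=x+2^{-J}Qt$.

*Step 2.* For $i=1,\dots,J$, call $\operatorname{Slice}(o_{i-1},\tau_i)$, where $\tau_i=F$ for $i<J$ and $\tau_J=F-2\Delta$.

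- If the result is an anchor, call it $o_i$. If $i=J$, return $o_J$.
- If it is a chord $[o,z]$, append $\operatorname{sp}_N(z-o)$ to $V$, update $Q$, and go to Step 1.
- If it is a normal $q$, set $\omega=Q^Tq$ and go to Step 3.

*Step 3.* If $\omega=0$, return $x$. Otherwise replace $\mathcal E$ by the ellipsoid of least volume containing $\{t'\in\mathcal E\mid\omega^T(t'-t)\le0\}$. If this is the $K$th replacement, return $x$. Otherwise go to Step 1.

## 3. Global Convergence of Our Method

We treat uniformly convex functions in Section 3.1 and general convex functions in Section 3.2. All constants hidden in $O(\cdot)$ are absolute. The following assumptions are slightly weaker than (1.3)–(1.4). As before, $0<\nu\le\mu\le L\le\Lambda$.

**Assumption 3.1.** *The function $f$ is twice continuously differentiable. For every $x\in\boldsymbol R^n$, (1.3) holds and $\nabla^2f(x)$ has at most $a$ eigenvalues above $L$.*

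**Assumption 3.2.** *We have $f(x_0)-f^*\le4\Delta_0$, and $\nabla^2f(x)$ has at most $b$ eigenvalues below $\mu$ for every $x$ in $\mathcal L=\{x\mid f(x)\le f^*+6\Delta_0\}$.*

We use two standard facts about the ellipsoid method in $\boldsymbol R^j$ [4, Section 2.2]. A central cut multiplies the volume by at most $e^{-1/(2(j+1))}$. Also, for $0<\vartheta<1$, a convex function can be minimized over a ball to within $\vartheta$ times its oscillation on the ball, using $O(j^2\log(2/\vartheta))$ evaluations and $O(j^2)$ storage.

The next lemma turns a pointwise eigenvalue count into a property of level sets.

**Lemma 3.1.** *Let $\psi$ be a twice continuously differentiable convex function on a Euclidean space. Let $\mathcal B\subset\{u\mid\psi(u)\le\inf\psi+\delta\}$ be a ball of radius $\varrho$ in an affine subspace of dimension $d\ge1$. If $\nabla^2\psi$ has at most $d/2$ eigenvalues below $\eta>0$ at each point of $\mathcal B$, then $\eta\varrho^2\le4\delta$.*

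*Proof.* Restrict $\psi$ to the affine hull of $\mathcal B$. By eigenvalue interlacing, its Hessian on $\mathcal B$ has at most $d/2$ eigenvalues below $\eta$, so its trace is at least $d\eta/2$. Let $c$ be the center of $\mathcal B$. Then $\psi(u)-\eta\|u-c\|^2/4$ is subharmonic on $\mathcal B$. The maximum principle gives a boundary point $u$ with $\psi(u)\ge\psi(c)+\eta\varrho^2/4$. □

For $a=0$, the stated basic step satisfies (2.4) and costs one evaluation. For $a\ge1$, the following lemma is proved in the Appendix.

**Lemma 3.2.** *Under Assumption 3.1, a basic step can be computed with $O((a+1)^7\log^2((a+2)\kappa))$ evaluations and $O(n+a^2)$ storage beyond that used for $Q$.*

### 3.1. Global convergence for uniformly convex objective functions

In the next four lemmas, Assumptions 3.1–3.2 hold, and we consider a phase with $\Delta\le\Delta_0$ and $F-f^*\le4\Delta$. Then

$$\mathcal K:=\{u\mid f(u)\le F+2\Delta\}\subset\{u\mid f(u)\le f^*+6\Delta\}\subset\mathcal L, \tag{3.1}$$

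and uniform convexity gives $\operatorname{diam}\mathcal K\le2\sqrt{12\Delta/\nu}\le R$. From (2.3),

$$D^2\ge200N^4\Delta/\mu,\qquad R/D\le\sqrt\kappa,\qquad R/r=28\sqrt\kappa. \tag{3.2}$$

**Lemma 3.3.** *Let $\tau\le F+\Delta$. A cut returned by $\operatorname{Probe}(y,\tau)$ satisfies*

$$\chi\le f-\tau\ \text{ on }\boldsymbol R^n,\qquad\chi(y)>D\|\Pi\nabla\chi\|. \tag{3.3}$$

*A point returned by it satisfies*

$$z\in y+W,\qquad f(z)\le\tau+\Delta,\qquad\|z-y\|\le36D. \tag{3.4}$$

*Proof.* Each $\Gamma_i$ with $i\ge1$ is a convex combination of minorants of $f$, which proves (3.3).

All of $u_i,w_i,z_i$ lie in $y+W$. On this slice, $A_i\Gamma_i(u)+\|u-y\|^2/2$ is minimized at $u_i=y-A_i\Pi\nabla\Gamma_i$. Writing $d_i=\|u_i-y\|$, its minimum is

$$\Phi_i=A_i\Gamma_i(y)-d_i^2/2.$$

We claim that $\Phi_i\ge A_if(z_i)$. This is trivial for $i=0$. By induction, (2.4) and $\alpha_i^2\le A_i/L$,

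$$\begin{aligned}
\Phi_i&=\Phi_{i-1}+\alpha_i\ell_i(u_{i-1})-\tfrac12\alpha_i^2\|\Pi\nabla\ell_i\|^2\\
&\ge A_{i-1}\ell_i(z_{i-1})+\alpha_i\ell_i(u_{i-1})-\frac{A_i}{2L}\|\Pi\nabla\ell_i\|^2\\
&=A_i\left(\ell_i(w_i)-\frac{\|\Pi\nabla\ell_i\|^2}{2L}\right)\ge A_if(z_i).
\end{aligned}$$

Suppose that no cut is returned. Then $\Gamma_i(y)-\tau\le Dd_i/A_i$ for $1\le i\le T$, and therefore

$$2A_i\big(f(z_i)-\tau\big)\le2Dd_i-d_i^2=D^2-(d_i-D)^2. \tag{3.5}$$

Taking $i=T$ gives $f(z_T)\le\tau+\Delta$. Since $f(z_i)-\tau\ge-5\Delta$, (3.5) also gives $(d_i-D)^2\le6D^2$. Hence $d_i\le4D$ for all $i$.

Using (2.4) and $A_i/L\le2\alpha_i^2$, we obtain

$$A_i\|z_i-w_i\|\le4\alpha_i\|u_i-u_{i-1}\|\le32\alpha_iD .$$

By the definition of $w_i$, it follows that $A_i\|z_i-y\|\le A_{i-1}\|z_{i-1}-y\|+36\alpha_iD$. Summing over $i$ completes the proof. □

**Lemma 3.4.** *Let $f(o)\le F+\Delta$ and $\tau\le F$. Then $\operatorname{Slice}(o,\tau)$ stops after $O(\log(2\kappa))$ probes, and its result has the following properties.*

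(i) *An anchor $z$ satisfies $z\in c+W$ and $f(z)\le\tau+\Delta$. In this case only $O(1)$ probes are made.*

(ii) *A chord $[o,z]$ is contained in $\mathcal K$ and satisfies $z-o\in W$ and $\|z-o\|\ge D$.*

(iii) *A normal $q$ satisfies $q^TQQ^T(u-c)<0$ whenever $f(u)\le\tau$.*

*Proof.* Each pass through Step 1(a) increases $\rho^2$ by $D^2$, so there are at most $160^2$ of them. They precede all passes through Step 1(b), each of which multiplies $\rho^2$ by $1+80^{-2}$. Together with (3.2), this proves the counts. Since $\|\Pi q\|=1$ whenever $\rho>0$, assertions (i) and (ii) follow from (3.4).

To prove (iii), fix $u$ with $f(u)\le\tau$. Every cut satisfies $\chi(u)\le0$. We show by induction that

$$q^T(u-c)\le-\rho \tag{3.6}$$

whenever Step 1 begins. This holds initially. Put $d=-\Pi q$ and $w=c+\rho d$.

Suppose first that $\Pi\nabla\chi=0$, so that $\chi$ is constant on each slice. This cannot happen in Step 1(b), where $\chi(o)\le0<\chi(o+40Dd)$. In Step 1(a), it gives $\chi(c)=\chi(w)>0\ge\chi(u)$, which is (iii) for the normal $\nabla\chi$.

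Otherwise, rescale $\chi$ so that $\zeta=\nabla\chi$ satisfies $\|\Pi\zeta\|=1$. We claim that

$$\chi(w)\ge h. \tag{3.7}$$

In Step 1(a), this is (3.3). In Step 1(b), we have $\chi(o+40Dd)>D$, $\chi(o)\le0$ and $\chi(x)\le0$. Hence $\beta=\zeta^Td$ satisfies $\beta\ge1/40$ and $\chi(o)\ge-40D\beta$. Because $c=2o-x$,

$$\chi(w)=2\chi(o)-\chi(x)+\rho\beta\ge(\rho-80D)\beta\ge\rho/80 .$$

This proves (3.7).

From (3.7) and $\chi(u)\le0$, we get $\zeta^T(u-c)\le-h-\rho\,\zeta^T\Pi q$. Also, $\|\Pi\tilde q\|^2=\tilde\rho^2+2\rho h\,\zeta^T\Pi q$. Combining these relations with (3.6) yields

$$\tilde q^T(u-c)\le-\tilde\rho^2-\rho h\,\zeta^T\Pi q=-\tfrac12\left(\tilde\rho^2+\|\Pi\tilde q\|^2\right)\le-\tilde\rho\,\|\Pi\tilde q\|. \tag{3.8}$$

If $\Pi\tilde q=0$, then (3.8) gives $\tilde q^T(u-c)\le-\tilde\rho^2/2<0$, which is (iii). Otherwise (3.8) gives (3.6) for the next pass.

Finally, suppose that $\Pi\tilde q\ne0$ and $\tilde\rho>2R$. Since $u,o,x\in\mathcal K$, we have $\|u-c\|\le\|u-o\|+\|o-x\|\le2R$. Thus

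$$\tilde q^TQQ^T(u-c)=\tilde q^T(u-c)-(\Pi\tilde q)^T(u-c)\le(2R-\tilde\rho)\|\Pi\tilde q\|<0 .$$

□

The procedure $\operatorname{Slice}$ is always called under the hypotheses of Lemma 3.4. Indeed, $\|o_0-x\|\le r$ and $\|g(x)\|^2\le2\Lambda(F-f^*)\le8\Lambda\Delta$, so

$$f(o_0)\le F+\sqrt{8\Lambda\Delta}\,r+\Lambda r^2/2\le F+\Delta .$$

For the later anchors, the same bound follows from Lemma 3.4(i).

We next show that the space reserved for $V$ is never exhausted.

**Lemma 3.5.** *Fewer than $N$ chords occur in a phase, and the columns of $V$ are linearly independent.*

*Proof.* Let $e_j$ be the unit direction of the $j$th chord, and let $v_j=\operatorname{sp}_N(e_j)$. By Lemma 3.4(ii), $v_i^Te_j=0$ for $i<j$. By (2.1), $v_j^Te_j\ge N^{-1/2}$. In particular, the $v_j$ are linearly independent.

Suppose that $N$ chords occur. With $m=N/2=2(b+1)$ and $E=[e_1,\dots,e_N]$, Lemma 2.1 gives $\sigma_{m+1}(E)\ge1/(\sqrt2N)$.

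Let $\bar c$ be the average of the midpoints of the chords. Each chord has length at least $D$, and an average of one point from each chord belongs to $\mathcal K$. Hence

$$\left\{\bar c+\frac D{2N}E\xi\ \Big|\ \|\xi\|\le1\right\}\subset\mathcal K .$$

This ellipsoid contains a ball of dimension $m+1>2b$ and radius $\varrho=D/(2\sqrt2N^2)$. Lemma 3.1 and (3.1) give $\mu\varrho^2\le24\Delta$, whereas (3.2) gives $\mu\varrho^2\ge25\Delta$. This is a contradiction. □

**Lemma 3.6.** *The phase takes $O(N^4\sqrt{L/\mu}\,\log^2(2\kappa))$ basic steps. It returns a point $x_+$ with $f(x_+)\le F$ and $f(x_+)-f^*\le3\Delta$.*

*Proof.* By Lemma 3.5, Step 2 of Algorithm 2.3 is started at most $K+N=O(N^2\log(2\kappa))$ times. Each execution contains at most $J$ calls that return anchors and at most one other call. By Lemma 3.4, it makes $O(\log(2\kappa))$ probes. Each probe takes at most $T$ basic steps, which proves the count.

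The output is either $x$ or $o_J$, and $f(o_J)\le F-\Delta\le f^*+3\Delta$. It remains to show that $x$ is not returned when $F-f^*>3\Delta$. In that case,

$$\|u-x^*\|\le r\quad\Longrightarrow\quad f(u)\le f^*+\Delta/32<F-2\Delta. \tag{3.9}$$

Consider a normal $q$ obtained at index $i$ in Step 2. The extrapolation doubles $QQ^T(o_{i-1}-x)$, and passing to an anchor does not change this component. Hence $QQ^T(c-x)=2^{i-J}Qt$. With $\omega=Q^Tq$, Lemma 3.4(iii) becomes

$$\omega^T\left(Q^T(u-x)-2^{i-J}t\right)<0\qquad\text{whenever }f(u)\le\tau_i .$$

If $i<J$, we may take $u=x$, which gives $\omega^Tt>0$. Thus, for every $i\le J$,

$$\omega^T\left(Q^T(u-x)-t\right)<0\qquad\text{whenever }f(u)\le F-2\Delta. \tag{3.10}$$

Let $\bar Q$ be the matrix $Q$ at the end of the phase, and put $t^*=\bar Q^T(x^*-x)$. Let $\mathcal B$ be the ball of radius $r$ about $t^*$. It lies in the initial ellipsoid, because $\|t^*\|\le R$ and $r\le R$.

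Take $t'=t^*+\xi\in\mathcal B$, and put $u=x^*+Q\xi$, where $Q$ is the matrix current when $\omega$ is generated. Appending columns does not alter earlier ones. Hence $Q^T(u-x)$ agrees with $t'$ in the coordinates of the nonzero columns of $Q$, and $\omega$ vanishes in the other coordinates. By (3.9) and (3.10),

$$\omega^T(t'-t)<0 .$$

The same inequality holds for $\omega=t$ when $\|t\|>2R$.

Consequently $\omega$ is never zero, and every ellipsoid contains $\mathcal B$. A $K$th replacement would imply $r^N\le e^{-K/(2(N+1))}(2R)^N$, contrary to (2.3). The phase therefore returns $o_J$. □

We now obtain the main result.

**Theorem 3.1.** *Under Assumptions 3.1–3.2, the method (2.2) generates a sequence with nonincreasing function values and*

$$f(x_k)-f^*\le4\Delta_0\,(3/4)^k\qquad\text{for all }k\ge0 .$$

*The number of evaluations in each phase is bounded by (1.5). If $a=0$, it is*

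$$O\left((b+1)^4\sqrt{L/\mu}\,\log^2(2\kappa)\right).$$

*The method stores $O(n+a^2+b^2)$ numbers.*

*Proof.* The convergence statement follows from Lemma 3.6 by induction. The evaluation counts follow from Lemmas 3.2 and 3.6.

Algorithms 2.1–2.3 are not recursive, and each keeps only the current values of a fixed number of vectors and affine functions. The matrix $V$ requires at most $n+N$ entries and their indices. The matrix $C$ and the ellipsoid require $O(N^2)$ numbers. Lemma 3.2 accounts for the remaining storage. □

The division of the spectrum into a bulk and outliers need not be known in advance.

**Corollary 3.1.** *Suppose that Assumptions 3.1–3.2 hold with $a,b\le\sqrt n$, but only $\nu$, $\Lambda$ and $\Delta_0$ are given. There is a method with $O(n)$ storage that has the following property. For $k\ge1$, let $B$ be $k$ times the expression inside (1.5). After $O(B\log^2(2B)\log^2(2\kappa))$ evaluations, its best point has error at most $4\Delta_0(3/4)^k$.*

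*Proof.* In round $j=1,2,\dots$, consider all quadruples $(a',b',\mu',L')$ of the following form. The integers $a',b'$ belong to $\{0,1,2,4,\dots\}$ and do not exceed $\min\{2^j,2\sqrt n\}$. The numbers $\mu'\le L'$ belong to $\{\min(2^i\nu,\Lambda)\mid i\ge0\}$. There are $O(j^2\log^2(2\kappa))$ such quadruples.

For each in turn, run (2.2) from $x_0$ for at most $2^j$ evaluations. Abandon a run if it produces an $N$th chord in a phase or meets an undefined operation. Between runs, retain only $x_0$ and the best iterate.

Once $2^j$ exceeds a suitable constant multiple of $B$, one quadruple satisfies $a\le a'\le2a$, $b\le b'\le2b$, $\mu/2\le\mu'\le\mu$ and $L\le L'\le2L$, and its run completes $k$ phases. Theorem 3.1 applies to that run. Summing the costs of the rounds proves the claim. □

### 3.2. Global convergence for general convex objective functions

Since $\nu$ enters (1.5) only through a logarithm, uniform convexity can be removed by regularization.

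**Theorem 3.2.** *Let $f$ be twice continuously differentiable, and let $0<\mu\le L\le\Lambda$. Suppose that $0\preceq\nabla^2f(x)\preceq\Lambda I$ and (1.4) hold for all $x$, and that $f$ has a minimizer with $\|x_0-x^*\|\le R_0$. Given these constants and $0<\varepsilon\le\mu R_0^2$, a point with $f(x)-f^*\le\varepsilon$ can be found with $O(n+a^2+b^2)$ storage and*

$$O\left((a+1)^7(b+1)^4\sqrt{L/\mu}\ \log^5\frac{(a+2)\Lambda R_0^2}{\varepsilon}\right)$$

*evaluations. If $a=0$, the number of evaluations is*

$$O\left((b+1)^4\sqrt{L/\mu}\ \log^3\frac{2LR_0^2}{\varepsilon}\right). \tag{3.11}$$

*Proof.* Put $\nu=\varepsilon/R_0^2\le\mu$ and $f_\varepsilon(x)=f(x)+\nu\|x-x_0\|^2/2$. We have

$$f_\varepsilon(x_0)-\min f_\varepsilon\le f(x_0)-f^*\le\Lambda R_0^2/2 .$$

Thus $f_\varepsilon$ satisfies Assumptions 3.1–3.2 with the constants $\nu,\mu,2L,2\Lambda$ and $\Delta_0=\Lambda R_0^2/8$. After $O(\log(2\Lambda R_0^2/\varepsilon))$ phases, Theorem 3.1 gives a point $x$ with

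$$f(x)\le f_\varepsilon(x)\le f_\varepsilon(x^*)+\varepsilon/2\le f^*+\varepsilon .$$

Multiplying by the cost of a phase proves the first bound. For $a=0$, we may take $\Lambda=L$, which gives (3.11). □

In particular, convex functions need no growth condition along the null space of a singular Hessian.

**Corollary 3.2.** *Let $f$ be convex and twice continuously differentiable, with an $L$-Lipschitz gradient and a unique minimizer $x^*$. Suppose that $\nabla^2f(x^*)$ has a null space of dimension $b<n$ and smallest positive eigenvalue $2\mu$. If $R_0$ is sufficiently small, $\|x_0-x^*\|\le R_0$ and $0<\varepsilon\le\mu R_0^2$, then the method of Theorem 3.2 reaches error $\varepsilon$ within the bound (3.11), using $O(n+b^2)$ storage.*

*Proof.* Take $a=0$ and $\Lambda=L$ in the preceding proof. Assumption 3.2 for $f_\varepsilon$ concerns only points with

$$f(x)\le f(x_0)+6\Delta_0\le f^*+2LR_0^2.$$

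Since $f$ is convex with a unique minimizer, these level sets shrink to $\{x^*\}$ as $R_0\to0$. By continuity, at most $b$ Hessian eigenvalues lie below $\mu$ on them when $R_0$ is small. The rest of the proof is unchanged. □

## 4. Conclusion

For convex functions satisfying (1.3)–(1.4), the number of stored vectors need not grow with the number of outlying Hessian eigenvalues. A fixed number of vectors and $O(1+a^2+b^2)$ scalars give a dimension-free bound that is polynomial in $a$ and $b$, proportional to $\sqrt{L/\mu}$, and polylogarithmic in $\kappa$. This holds for both ends of the spectrum at once, with eigenvectors that vary from point to point.

We have not determined the best exponents, the necessity of the quadratic scalar storage, or the effect of rounding errors. It also remains open whether the same can be achieved using only inner products and linear combinations of vectors, as in (1.2).
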